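# Optimal multiple testing under family-wise error control: a short proof of global convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The most powerful test of $K$ exchangeable hypotheses under strong family-wise error control is determined by $K$ Lagrange multipliers. Dubey and Huo (2026) compute them by a coordinate recursion, SPOT. They prove that its exact form drives the dual objective to its minimum and has only optimal limit points, using a general convergence theorem for block coordinate descent. We give a short, self-contained proof. A single inequality shows that no update increases the objective, and that an update which preserves the objective also preserves the test. A limiting sweep therefore uses one test throughout, and that test satisfies all $K$ optimality conditions. The argument needs only a strictly decreasing alternative density, so it also covers the beta and mixture-normal models that the original theorem excludes.

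## 1 Introduction

Strong control of the family-wise error rate (FWER) bounds the probability of any false rejection by $\alpha$, whichever null hypotheses are true. The procedures of Holm (1979) and Hommel (1988) achieve this without modelling the alternative. When a model is available, one can ask for the most powerful procedure with this guarantee.

Rosset et al. (2022) reduced that question to minimising a convex dual objective $h$ over multipliers $\mu\in[0,\infty)^K$. Each $\mu$ induces a testing policy $\vec D^\mu$, whose error rate in the presence of $\gamma$ alternatives is $F_\gamma(\mu)$. For $K=3$, Dubey and Huo (2025) proposed adjusting one multiplier at a time and proved convergence under a contraction condition. Dubey and Huo (2026), hereafter DH, extended the method to every $K$ under the name *symmetric-polynomial optimal testing* (SPOT). Their main guarantee (DH, Theorem 3) states that $h$ is convex and continuously differentiable, that the exact recursion is cyclic coordinate minimisation of $h$, that its objective values decrease to the minimum, and that all its limit points are optimal.

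The proof in DH, the only one we know of, has several stages. Ties are excluded using zero sets of polynomials and Lipschitz images of null sets. Smoothness comes from Danskin's theorem and two theorems of Rockafellar (1970). The updates are analysed through a monotonicity theorem (DH, Theorem 2), a limit at infinity, a three-case lemma and coercivity. Convergence itself is quoted from Grippo and Sciandrone (2000, Proposition 6) or Tseng (2001, Theorem 4.1). That last step contains the main difficulty: $h$ is not known to be strictly convex, so a small decrease in $h$ does not show that the multipliers have moved little.

We avoid this difficulty by following the policy instead of the multipliers. If an update of coordinate $\gamma$ takes $x$ to $y$, and $L$ denotes the Lagrangian, then

$$
h(x)\;\ge\;L(\vec D^{y},x)\;=\;h(y)+x_\gamma\{\alpha-F_\gamma(y)\}\;\ge\;h(y). \tag{1}
$$

Thus the update minimises $h$ along its coordinate. If $h(x)=h(y)$, the same line says that $\vec D^y$ maximises $L(\cdot,x)$. That maximiser is unique, so $\vec D^y=\vec D^x$, however far apart $x$ and $y$ are. Along a limiting sweep $h$ is constant, so a single policy inherits the optimality condition of every coordinate. Beyond elementary calculus, the proof uses only Fubini's theorem, dominated convergence and the Bolzano–Weierstrass theorem.

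Several ingredients have precedents. Following the primal solution in a dual coordinate method is the approach of Tseng and Bertsekas (1991) for strictly convex costs in finite dimensions. Here the objective is linear, and the absence of ties takes the place of strict convexity. Hong et al. (2017) use a related principle, that the decrease of the objective controls the change of a Lipschitz gradient. Taking limits of whole sweeps is standard, as in Grippo and Sciandrone (2000) and Tseng (2001). The absence of ties follows from the non-redundancy condition of Rosset et al. (2022), which we verify directly, and from the leading-coefficient observation in DH, Lemma C.1. The differentiability proof is the usual envelope argument, and the final optimality step is that of the Neyman–Pearson lemma. A bound of $1/\alpha$ on the multipliers, like ours below, appears for composite null hypotheses in Aradillas Fernández et al. (2025).

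## 2 Problem formulation

### 2.1 Setup and notation

Fix $K\ge1$ and $0<\alpha<1$, and put $[K]=\{1,\dots,K\}$. The $K$ $p$-values are independent. Each is uniform under its null and has density $g:[0,1]\to[0,\infty)$ under its alternative. Their sorted vector lies in

$$
Q=\{\vec u\in[0,1]^K:u_1\le\dots\le u_K\}.
$$

As in DH, a *policy* rejects the hypotheses with the $l(\vec u)$ smallest $p$-values, where $l:Q\to\{0,\dots,K\}$ is measurable. We write it as $\vec D=(D_1,\dots,D_K)$ with $D_k(\vec u)=I\{k\le l(\vec u)\}$.

The power $\Pi_K(\vec D)\in[0,1]$ is the expected fraction of hypotheses rejected when all are alternatives. For $\gamma=0,\dots,K-1$, let $\mathrm{FWER}_\gamma(\vec D)$ be the probability of rejecting a true null when exactly $\gamma$ hypotheses are alternatives. A policy is *feasible* if all $K$ error rates are at most $\alpha$. The abbreviation a.e. refers to Lebesgue measure.

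### 2.2 Power and error coefficients

For $A\subseteq[K]$ put $f_A(\vec u)=\prod_{j\in A}g(u_j)$. Suppose there are $\gamma$ alternatives, and let $A$ be the set of ranks they occupy. Each set of size $\gamma$ arises from $\gamma!\,(K-\gamma)!$ orderings of the hypotheses, so the pair $(\vec u,A)$ has density $\gamma!\,(K-\gamma)!\,f_A(\vec u)$. A false rejection occurs exactly when the smallest rank outside $A$ is rejected. Hence

$$
\Pi_K(\vec D)=\int_Q\sum_{k=1}^K a\,D_k\,d\vec u,\qquad
\mathrm{FWER}_\gamma(\vec D)=\int_Q\sum_{k=1}^K b_{\gamma,k}\,D_k\,d\vec u, \tag{2}
$$

where

$$
a=(K-1)!\,f_{[K]},\qquad
b_{\gamma,k}=\gamma!\,(K-\gamma)!\sum_{\substack{|A|=\gamma\\ \min([K]\setminus A)=k}}f_A. \tag{3}
$$

These functions are non-negative and integrable because $g$ is a density. They are the coefficients used by Rosset et al. (2022) and DH. Factoring out $g(u_1)\cdots g(u_{k-1})$ gives the symmetric-polynomial form of $b_{\gamma,k}$, which we do not need.

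### 2.3 Lagrangian dual

For $\mu=(\mu_0,\dots,\mu_{K-1})\in\mathbb R^K$, define

$$
R_k(\mu,\vec u)=a(\vec u)-\sum_\gamma\mu_\gamma b_{\gamma,k}(\vec u),\qquad
S_l=\sum_{k=1}^lR_k,\qquad S_0=0.
$$

By (2), the Lagrangian is

$$
\begin{aligned}
L(\vec D,\mu)&=\Pi_K(\vec D)+\sum_\gamma\mu_\gamma\{\alpha-\mathrm{FWER}_\gamma(\vec D)\}\\
&=\alpha\sum_\gamma\mu_\gamma+\int_QS_{l(\vec u)}(\mu,\vec u)\,d\vec u .
\end{aligned}\tag{4}
$$

Let $l^*(\mu,\vec u)$ be the largest maximiser of $l\mapsto S_l(\mu,\vec u)$, and let $\vec D^\mu$ be the corresponding policy. It maximises the integrand in (4) pointwise. The dual objective and the constraint functions are

$$
h(\mu)=\max_{\vec D}L(\vec D,\mu)=L(\vec D^\mu,\mu),\qquad F_\gamma(\mu)=\mathrm{FWER}_\gamma(\vec D^\mu).
$$

Since $L$ is affine in $\mu$, all $x,y\in\mathbb R^K$ satisfy

$$
h(x)\ge L(\vec D^y,x)=h(y)+\sum_\gamma(x_\gamma-y_\gamma)\{\alpha-F_\gamma(y)\}. \tag{5}
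$$

An *optimal dual vector* is a minimiser of $h$ over $\mu\ge0$. We write $\mu_{-\gamma}$ for the coordinates of $\mu$ other than $\mu_\gamma$.

## 3 Main results

### 3.1 Uniqueness of the induced policy

**Assumption 1 (Strict monotonicity).** The density $g$ is strictly decreasing on $(0,1)$.

DH take $g$ to be non-increasing. Their Assumptions 3–5 further require $|g(u)-g(u')|\ge c_3|u-u'|$ and $c_4\le g\le c_5$ for positive constants $c_3,c_4,c_5$. The first of these makes $g$ strictly decreasing, so Assumption 1 holds whenever their hypotheses do.

**Lemma 1.** *Under Assumption 1, the following hold for every $\mu\in\mathbb R^K$.*

*(a) Any policy that maximises $L(\cdot,\mu)$ equals $\vec D^\mu$ a.e.*

*(b) If $\mu^n\to\mu$, then $\vec D^{\mu^n}\to\vec D^\mu$ a.e. and $F_\gamma(\mu^n)\to F_\gamma(\mu)$ for every $\gamma$.*

*(c) The function $h$ is convex and continuously differentiable, with $\partial h/\partial\mu_\gamma=\alpha-F_\gamma$.*

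See Supplementary Section S1.1 for the proof.

### 3.2 Coordinate optimality conditions

Let

$$
C_\gamma=\bigl\{y\ge0:\ F_\gamma(y)\le\alpha,\ \ y_\gamma\{\alpha-F_\gamma(y)\}=0\bigr\}
$$

be the set on which constraint $\gamma$ holds with complementary slackness. Under Assumption 1 it is closed, by Lemma 1(b).

**Lemma 2.** *Under Assumption 1, fix $\gamma$ and $x\ge0$, and consider the half-line $H=\{y\ge0:y_{-\gamma}=x_{-\gamma}\}$, ordered by $y_\gamma$.*

*(a) There is a first point of $H$ at which $F_\gamma\le\alpha$. It belongs to $C_\gamma$, as does every minimiser of $h$ on $H$.*

*(b) Every $y\in H\cap C_\gamma$ satisfies $y_\gamma\le1/\alpha$ and minimises $h$ on $H$. If moreover $h(y)=h(x)$, then $\vec D^y=\vec D^x$ a.e.*

See Supplementary Section S1.2 for the proof.

### 3.3 Global monotonicity

The next result is Theorem 2 of DH. Our convergence proof does not use it. We include it because it shows that the first point in Lemma 2(a) can be found by bisection, for which Lemma 2(b) supplies the bracket $[0,1/\alpha]$.

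**Theorem 1.** *For any density $g$, if $0\le\mu\le\mu'$ componentwise, then $D_k^{\mu'}(\vec u)\le D_k^\mu(\vec u)$ for every $k$ and $\vec u\in Q$, and $F_\gamma(\mu')\le F_\gamma(\mu)$ for every $\gamma$.*

The proof, in Supplementary Section S1.3, condenses that of DH. It is an instance of the comparison argument of Topkis (1978).

### 3.4 Convergence of SPOT

The *exact population recursion* starts from $\mu^{(0)}=0$. Sweep $t$ turns $\mu^{(t-1)}$ into $\mu^{(t)}$ by making the replacements

$$
\mu_\gamma\ \leftarrow\ \min\{s\ge0:F_\gamma(s;\mu_{-\gamma})\le\alpha\},\qquad\gamma=0,\dots,K-1, \tag{6}
$$

in order, each using the current values of the other coordinates. This is Algorithm 1 of DH with exact error rates and exact crossing points, run indefinitely.

**Theorem 2 (Global convergence).** *Under Assumption 1, $h$ is convex and continuously differentiable, and recursion (6) is well defined and performs exact cyclic coordinate minimisation of $h$ over $\mu\ge0$. The iterates are bounded,*

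$$
h(\mu^{(t)})\downarrow\min_{\mu\ge0}h(\mu),
$$

*and every limit point of $\{\mu^{(t)}\}$ is an optimal dual vector. These conclusions also hold for any starting point $\mu^{(0)}\ge0$ and any choice of coordinate minimisers in place of (6).*

See Supplementary Section S1.4 for the proof. Theorem 2 contains Theorem 3 of DH in full. Its proof also yields their optimality conditions (DH, Theorem 1) and convergence of the whole sequence of policies.

**Corollary 1.** *Under Assumption 1, there is a most powerful feasible policy $\vec D^*$, unique up to null sets, and its power is $\min_{\mu\ge0}h(\mu)$. Every optimal dual vector induces $\vec D^*$ and belongs to every $C_\gamma$. The policies $\vec D^{\mu^{(t)}}$ converge to $\vec D^*$ in measure.*

See Supplementary Section S1.5 for the proof.

*Remark 1.* Assumption 1 holds for the beta density $\theta u^{\theta-1}$ with $0<\theta<1$. It also holds for the mixture-normal density $e^{-\theta^2/2}\cosh\{\theta\,\Phi^{-1}(1-u/2)\}$ with $\theta\ne0$, which DH use in their applications. (The value assigned to $g(0)$ is immaterial.) Both densities are unbounded, so neither is covered by the original theorem.

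*Remark 2.* For positive non-increasing $g$, Assumption 1 is necessary for the differentiability of $h$. Indeed, (3) and (4) give

$$
h(s,0,\dots,0)=\alpha s+\int_{[0,1]^K}\max\{f_{[K]}(\vec u)-s,\,0\}\,d\vec u .
$$

If $g=c>0$ on an interval, then $f_{[K]}=c^K$ on a set of positive measure, and this function has a kink at $s=c^K$.

## 4 Discussion

### 4.1 Summary of contributions

Global convergence of SPOT follows from the uniqueness of the Lagrangian maximiser and the equality case of (1). Table 1 shows what replaces each stage of the original proof.

**Table 1.** The two proofs of global convergence. Labels in the middle column refer to DH.

| Stage | Dubey and Huo (2026) | This paper |
|---|---|---|
| No ties | Polynomial zero sets and Lipschitz images (C.1) | One induction with Fubini's theorem |
| Smoothness | Danskin's theorem and two theorems of Rockafellar (C.2) | Inequality (5), used twice |
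| Updates exist and are bounded | Monotonicity, a limit at infinity and coercivity (Theorem 2, Corollary 1, C.4) | The bound $\mu_\gamma F_\gamma(\mu)\le1$ |
| Updates minimise | Three cases (C.3) | Inequality (1) |
| Limit points are optimal | Quoted from Grippo and Sciandrone, or Tseng (C.5) | Equality in (1) |

### 4.2 Limitations

Our results concern the exact recursion in the product model. We do not revisit the local linear rate or the Monte Carlo analysis of DH, which need further hypotheses. Like DH's Theorem 3, our Theorem 2 does not assert that the multipliers converge when the dual optimum is not unique. Optimality in Corollary 1 is within the policies of Section 2.1. The reduction of general symmetric procedures to that class is due to Rosset et al. (2022) and plays no part in our proofs.

---

# Supplementary Material

## S1 Proofs

Sections S1.1, S1.2 and S1.4 form the complete proof of global convergence.

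### S1.1 Proof of Lemma 1

We first show, by induction on $K$, that a linear combination of the $f_A$, $A\subseteq[K]$, whose coefficients are not all zero is non-zero a.e. on $[0,1]^K$. For $K=0$ it is a non-zero constant. For $K\ge1$, write it as $P_0+g(u_K)P_1$, where $P_0$ and $P_1$ are combinations of the $f_A$ with $A\subseteq[K-1]$. By induction, $(P_0,P_1)\neq(0,0)$ for almost every $(u_1,\dots,u_{K-1})$. At each such point, at most one $u_K\in(0,1)$ gives the value zero, because $g$ is injective. Fubini's theorem completes the induction.

For $l<m$, (3) shows that $S_m-S_l$ is such a combination: its coefficient on $f_{[K]}$ is $(m-l)(K-1)!$, since the $b_{\gamma,k}$ involve only sets with $|A|<K$. So, for fixed $\mu$, the numbers $S_0(\mu,\vec u),\dots,S_K(\mu,\vec u)$ are distinct for almost every $\vec u$.

(a) By (4), a maximising policy must maximise $S_l(\mu,\vec u)$ at almost every $\vec u$. Where these numbers are distinct, the only maximiser is $l^*(\mu,\vec u)$.

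(b) At any such $\vec u$, the function $l^*(\cdot,\vec u)$ is constant near $\mu$, because each $S_l(\cdot,\vec u)$ is continuous. Thus $\vec D^{\mu^n}\to\vec D^\mu$ a.e. Dominated convergence in (2), with the integrable bound $\sum_kb_{\gamma,k}$, gives $F_\gamma(\mu^n)\to F_\gamma(\mu)$.

(c) As a maximum of affine functions, $h$ is convex. Put $G=(\alpha-F_\gamma)_\gamma$, which is continuous by (b). Using (5) as written and with $x$ and $y$ exchanged gives

$$
G(y)^{\rm T}(x-y)\le h(x)-h(y)\le G(x)^{\rm T}(x-y).
$$

The two bounds differ by $o(\|x-y\|)$ as $x\to y$. Hence $h$ is differentiable with gradient $G$. ∎

### S1.2 Proof of Lemma 2

For $y\ge0$, comparison with the policy that rejects nothing gives $L(\vec D^y,y)\ge\alpha\sum_\delta y_\delta$. By (4), it follows that

$$
y_\gamma F_\gamma(y)\le\sum_\delta y_\delta F_\delta(y)\le\Pi_K(\vec D^y)\le1. \tag{7}
$$

(a) By (7), $F_\gamma\le\alpha$ at the point of $H$ with $y_\gamma=1/\alpha$. By continuity, there is a first point $y\in H$ with $F_\gamma(y)\le\alpha$, and either $y_\gamma=0$ or $F_\gamma(y)=\alpha$. So $y\in C_\gamma$. At a minimiser of $h$ on $H$, the derivative $\alpha-F_\gamma$ is non-negative, and it vanishes unless $y_\gamma=0$. Such a point therefore also lies in $C_\gamma$.

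(b) Let $y\in H\cap C_\gamma$. Then $\alpha y_\gamma=y_\gamma F_\gamma(y)\le1$ by (7). Only the term with index $\gamma$ survives in (5), so the two conditions defining $C_\gamma$ give

$$
h(x)\ge L(\vec D^y,x)=h(y)+x_\gamma\{\alpha-F_\gamma(y)\}\ge h(y),
$$

which is (1). The same holds with any point of $H$ in place of $x$, so $y$ minimises $h$ on $H$. If $h(x)=h(y)$, then $L(\vec D^y,x)=h(x)$, and Lemma 1(a) gives $\vec D^y=\vec D^x$ a.e. ∎

### S1.3 Proof of Theorem 1

Fix $\vec u$, and suppose that $l=l^*(\mu,\vec u)$ is smaller than $m=l^*(\mu',\vec u)$. Then

$$
0\le\sum_{k=l+1}^mR_k(\mu',\vec u)\le\sum_{k=l+1}^mR_k(\mu,\vec u)<0 .
$$

The three inequalities hold because, in turn, $m$ is a maximiser at $\mu'$, every $b_{\gamma,k}$ is non-negative, and $l$ is the largest maximiser at $\mu$. This contradiction gives $D_k^{\mu'}\le D_k^\mu$, and (2) then gives $F_\gamma(\mu')\le F_\gamma(\mu)$. ∎

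### S1.4 Proof of Theorem 2

Lemma 1(c) gives convexity and continuous differentiability. By Lemma 2, each update (6) exists and minimises $h$ along its coordinate. Now consider any exact cyclic coordinate minimisation from any $\mu^{(0)}\ge0$. By Lemma 2, an update of coordinate $\gamma$ ends in $C_\gamma$, with that coordinate at most $1/\alpha$. After the first sweep, all vectors visited therefore lie in $[0,1/\alpha]^K$, and their objective values decrease to a finite limit $h_\infty$.

*Step 1: pass to a limiting sweep.* For $j=0,\dots,K$, let $\mu^{(t,j)}$ be the vector after $j$ updates of sweep $t$. Choose a subsequence of sweeps along which $\mu^{(t,j)}\to z^j$ for every $j$. Since $h$ is continuous and each $C_\gamma$ is closed,

$$
h(z^\gamma)=h(z^{\gamma+1})=h_\infty,\qquad z^{\gamma+1}_{-\gamma}=z^{\gamma}_{-\gamma},\qquad z^{\gamma+1}\in C_\gamma
\qquad(\gamma=0,\dots,K-1).
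$$

By Lemma 2(b), the vectors $z^0,\dots,z^K$ all induce the same policy $\vec D^*$, up to null sets.

*Step 2: this policy certifies optimality.* We have $F_\gamma(z^K)=F_\gamma(z^{\gamma+1})$, because the policies agree. We also have $z^K_\gamma=z^{\gamma+1}_\gamma$, because a sweep updates each coordinate only once. Hence $z^K\in C_\gamma$ for every $\gamma$. In other words, $\vec D^*$ is feasible and every penalty term in $L(\vec D^*,z^K)$ vanishes. For all $\mu\ge0$, therefore,

$$
h_\infty=h(z^K)=\Pi_K(\vec D^*)\le L(\vec D^*,\mu)\le h(\mu). \tag{8}
$$

Thus $h_\infty=\min_{\mu\ge0}h(\mu)$. By continuity, $h$ takes this value at every limit point of the iterates. ∎

### S1.5 Proof of Corollary 1

Take $\vec D^*$ and $z^K$ from Section S1.4. Every feasible policy $\vec D$ satisfies

$$
\Pi_K(\vec D)\le L(\vec D,z^K)\le h(z^K)=\Pi_K(\vec D^*),
$$

and by Lemma 1(a) equality throughout forces $\vec D=\vec D^*$ a.e. Together with (8), this proves the first assertion.

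If $\mu$ is an optimal dual vector, both inequalities in (8) are equalities. The second gives $\vec D^\mu=\vec D^*$ a.e., by Lemma 1(a). The first then says that the non-negative terms $\mu_\gamma\{\alpha-F_\gamma(\mu)\}$ sum to zero, so $\mu\in C_\gamma$ for every $\gamma$.

Finally, by Theorem 2, every subsequence of the iterates has a further subsequence converging to an optimal dual vector. Along it, the induced policies converge a.e. to $\vec D^*$, by Lemma 1(b). Since $Q$ has finite measure, the whole sequence converges to $\vec D^*$ in measure. ∎
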